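\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A short derivation of the local power of the gradient test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the expansion, due to Lemonte and Ferrari, of the distribution of the gradient statistic for a composite hypothesis under Pitman alternatives. To the required order, the statistic is the squared length of the midpoint of a score vector and a Wald vector. A change of measure then reduces the calculation of the coefficients to the mean of a quadratic function of normal variables. The remainder is shown to be $O(n^{-1})$ uniformly in the argument, $n$ being the sample size.

\medskip\noindent
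\textbf{Keywords} Asymptotic expansions $\cdot$ Bartlett identities $\cdot$ Change of measure $\cdot$ Gradient test $\cdot$ Pitman alternative
\end{abstract}

\section{Introduction}

The likelihood ratio, Wald and score tests and the gradient test of Terrell (2002) have the same limiting power under local alternatives. To tell them apart one needs the term of order $n^{-1/2}$. It was found by Peers (1971), Hayakawa (1975) and Harris and Peers (1980) for the three classical tests, and by Lemonte and Ferrari (2012) for the gradient test.

Suppose that $x_1,\ldots,x_n$ are independent with density $\pi(\cdot\mid\theta)$, where $\theta=(\theta_1^\top,\theta_2^\top)^\top$ has blocks of dimensions $q\ge0$ and $f=p-q\ge1$. Write $\ell$ for the total log-likelihood and $U$ for its gradient. The null hypothesis is $\mathcal H_0:\theta_2=\theta_{20}$, and the local alternatives are $\mathcal H_{1n}:\theta_2=\theta_{20}+n^{-1/2}\epsilon$. If $\widehat\theta$ maximises $\ell$, and $\widetilde\theta$ maximises it subject to $\mathcal H_0$, the gradient statistic is
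\[
S_T=U(\widetilde\theta)^\top(\widehat\theta-\widetilde\theta).
\]

Lemonte and Ferrari (2012, Theorem 1) expand the distribution function of $S_T$ under $\mathcal H_{1n}$ by Hayakawa's method. They obtain the moment generating function of $S_T$ by integrating against a joint Edgeworth series for the score and the Hessian, which contains derivatives of the Dirac function. They then re-expand it about the null hypothesis and invert it. The algebra is long and is not displayed.

The present paper proves the same theorem without that integration. We find a vector square root of $S_T$ from the leading terms of the two estimators. In the Laplace transform of this root, the Edgeworth term is removed by a Bartlett identity, and only normal means and covariances remain. The coefficients then follow from the chain rule. The whole calculation occupies the few displays of Section 3. Section 2 prepares it and also bounds the remainders, which the original derivation treats formally. Section 4 contains two examples, and Section 5 some final comments.

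Several ingredients come from earlier work. Terrell (2002) arrived at $S_T$ as an inner product of score and Wald vectors. Square roots of test statistics are a familiar tool in power comparisons (Chandra and Joshi 1983; Mukerjee 1990). Passing to the alternative through the likelihood ratio is the idea of Le Cam's third lemma, used at higher order by Taniguchi (1991). The change of variable in Lemma 2 is that of Bhattacharya and Ghosh (1978), and the validity of such expansions under contiguous alternatives was studied by Chandra and Ghosh (1980). Classes of tests with nuisance parameters are treated by Tamaki (2006, Chapter 2) and Kakizawa (2013), and Vargas et al.\ (2013) give a Bayesian route to the null distribution of $S_T$. None of their results is used here. The only limit theorem we quote is the Edgeworth expansion for a sum of independent random vectors.

\section{Notation and preliminaries}

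Put $\delta=n^{-1/2}$, $\theta_0=(\theta_1^\top,\theta_{20}^\top)^\top$ and $e=(0^\top,\epsilon^\top)^\top$. We write $\Pr$ for probability at the alternative $\theta_0+\delta e$, and $\Pr_0$ and $E$ for probability and expectation at $\theta_0$. Let $l_r,l_{rs},l_{rst}$ be the derivatives of $\log\pi(x_1\mid\theta)$ at $\theta_0$, and let $\kappa_{rs}=E(l_{rs})$, $\kappa_{r,s}=E(l_rl_s)$, $\kappa_{rst}=E(l_{rst})$, $\kappa_{r,st}=E(l_rl_{st})$, $\kappa_{r,s,t}=E(l_rl_sl_t)$ and $K=((\kappa_{r,s}))$. Thus every cumulant is evaluated at $\theta_0$, which Lemonte and Ferrari indicate by a dagger. Define
\[
T(a,b,c)=\sum\kappa_{rst}a_rb_sc_t,\qquad C(a,b,c)=\sum\kappa_{r,st}a_rb_sc_t .
\]
For a matrix $B$, define $T(B,c)$ and $C(B,c)$ by replacing $a_rb_s$ with $B_{rs}$. In Hayakawa's notation, $T$ and $C$ are contractions with $K_{...}$ and $K_{.,..}$, and $(T+C)(e,b,c)$ is $(K_{2..}+K_{2,..})\circ\epsilon\circ b\circ c$.

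The regularity conditions are of the usual kind for justifying Taylor and Edgeworth series (cf.\ Bhattacharya and Ghosh 1978).
\begin{itemize}
\item[(A1)] On an open ball $\mathcal B$ centred at $\theta_0$, the densities have a common support and $\log\pi(x\mid\theta)$ has continuous derivatives of orders one to four, bounded by a function $H(x)$ with $E(H^5)<\infty$. The matrix $K$ is positive definite and the Bartlett identities hold: $E(l_r)=0$, $\kappa_{rs}=-\kappa_{r,s}$ and $\kappa_{r,s,t}+\kappa_{r,st}+\kappa_{s,rt}+\kappa_{t,rs}+\kappa_{rst}=0$.
\item[(A2)] Under $\mathcal H_{1n}$, each fixed neighbourhood of $\theta_0$ contains $\widehat\theta$ and $\widetilde\theta$ with probability $1-O(n^{-1})$.
\item[(A3)] Let the components of $X\in\mathbb R^k$ be an orthonormal basis, in $L^2(\Pr_0)$, of the span of the centred variables $l_r,l_{rs},l_{rst}$. Then $X$ satisfies Cram\'er's condition, $\limsup_{|b|\to\infty}|E\exp(ib^\top X)|<1$.
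\end{itemize}
Linear relations among the derivatives are allowed. Without some condition like (A3) the theorem is false; see Section 4.

We give $\mathbb R^p$ the inner product $\langle a,b\rangle=a^\top Kb$ and the corresponding norm $\|\cdot\|$, keeping $|\cdot|$ for the ordinary norm. Let
\[
A=\begin{bmatrix}K_{11}^{-1}&0\\0&0\end{bmatrix},\qquad M=K^{-1}-A,\qquad
\eta=MKe=\begin{bmatrix}-K_{11}^{-1}K_{12}\\ I_f\end{bmatrix}\epsilon .
\]
Then $AK$ is the orthogonal projection onto $\{h:h_2=0\}$, and $MK$ is the projection onto its orthogonal complement $V$. Hence $M=\sum v_jv_j^\top$ for any orthonormal basis $v_1,\ldots,v_f$ of $V$, and $\langle a,Mb\rangle=a^\top b$ for $a\in V$. Also $\|\eta\|^2=\epsilon^\top K_{22.1}\epsilon$, where $K_{22.1}=K_{22}-K_{21}K_{11}^{-1}K_{12}$.

Let $Z^0=\delta\sum_{j=1}^n X(x_j)$, and let $\phi$ be the $N(0,I_k)$ density. We use the following form of the Edgeworth expansion (Bhattacharya and Ranga Rao 1976, Theorem 20.1, with five moments). There are polynomials $P_1,P_2$ and a constant $d>0$ such that, uniformly over Borel functions $g:\mathbb R^k\to[0,1]$,
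\[
Eg(Z^0)=\int g\,(1+\delta P_1+\delta^2P_2)\,\phi+O(\delta^3+w_g),
\]
where $w_g$ is the supremum of the oscillations of $g$ on balls of radius $2\exp(-dn)$. The mean of $P_1$ under $N(b,I_k)$ is $E\{(b^\top X)^3\}/6$.

To dispose of $w_g$, put $Z=Z^0+n^{-2}\xi$, with $\xi$ uniform on the unit cube and independent of the data. For any Borel set $F$, the function $g(z)=\Pr(z+n^{-2}\xi\in F)$ has Lipschitz constant $O(n^2)$. Moreover, a shift of size $O(n^{-2})$ changes the Edgeworth density by $O(n^{-2})$ in $L^1$. So, uniformly in $F$,
\begin{equation}\label{edge}
{\Pr}_0(Z\in F)=\int_F(1+\delta P_1+\delta^2P_2)\,\phi+O(\delta^3).
\end{equation}

The normalised score $\delta U(\theta_0)$ and the centred Hessian $\delta\{\ell''(\theta_0)+nK\}$ are linear functions of $Z^0$. Denote the same functions of $Z$ by $y=\Gamma^\top Z$ and $W$, so that $\Gamma^\top\Gamma=K$, and set
\[
N(h)=\tfrac12h^\top Wh+\tfrac16T(h,h,h).
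\]
Let $\E_h$ denote expectation when $Z$ is given the $N(\Gamma h,I_k)$ density $\phi_h=\phi\exp(h^\top y-\|h\|^2/2)$. Under this law,
\begin{equation}\label{mom}
\E_hy=Kh,\quad \E_h(a^\top Wb)=C(h,a,b),\quad \operatorname{cov}(y)=K,\quad \operatorname{cov}(y_r,W_{st})=\kappa_{r,st}.
\end{equation}
The third Bartlett identity therefore says that, for every $h$,
\begin{equation}\label{bart}
\E_h\{P_1+N(h)\}=\tfrac16\sum\kappa_{r,s,t}h_rh_sh_t+\tfrac12C(h,h,h)+\tfrac16T(h,h,h)=0 .
\end{equation}

Let $\Omega_n$ be the event that $|Z|\le r_n=(\log n)^{2/3}$ and $n^{-1}\sum H(x_j)\le E(H)+1$. With this radius, polynomials and exponentials of linear functions are at most $n^{o(1)}$ on $|z|\le r_n$, while normal integrals of polynomials over $|z|>r_n/2$ are smaller than any power of $\delta$. By (\ref{edge}) and Markov's inequality for fourth moments, $\Pr_0(\Omega_n)=1-O(\delta^3)$.

We write $O_*(\delta^j)$ for a quantity that, for large $n$, is bounded on $\Omega_n$ by $c\,\delta^j(1+|Z|)^c$ with $c$ constant. Note that $O_*(\delta)$ tends to zero uniformly on $\Omega_n$. Put $L(h)=\ell(\theta_0+\delta h)-\ell(\theta_0)$. For $h=O_*(1)$, Taylor's formula and (A1) give
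\begin{align}
L(h)&=h^\top y-\tfrac12\|h\|^2+\delta N(h)+O_*(\delta^2),\label{tay}\\
L'(h)&=y-Kh+\delta N'(h)+O_*(\delta^2),\qquad L''(h)=-K+O_*(\delta),\label{tay1}
\end{align}
where primes denote gradients and Hessians in $h$.

The first lemma provides the square root of $S_T$.

\begin{lemma}
Let $Q=\frac12M\{N'(K^{-1}y)+N'(Ay)\}$, a quadratic function of $Z$ with values in $V$. There is a $V$-valued random vector
\[
R=My+\delta Q+O_*(\delta^2)
\]
such that $\Pr(\Omega_n,\ S_T\ne\|R\|^2)=O(n^{-1})$.
\end{lemma}

\begin{proof}
On $\Omega_n$ we have $n^{-1}\ell''(\theta)=-K+O_*(\delta)+O(|\theta-\theta_0|)$. After shrinking $\mathcal B$, it follows that $-n^{-1}\ell''\ge K/2$ on $\mathcal B$ for large $n$. We work on the part of $\Omega_n$ where both estimators lie in $\mathcal B$, which suffices by (A2); elsewhere put $R=My+\delta Q$.

Write $\widehat\theta=\theta_0+\delta\widehat h$ and $\widetilde\theta=\theta_0+\delta\widetilde h$. Then
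\[
L'(\widehat h)=0,\qquad AL'(\widetilde h)=0,\qquad MK\widetilde h=0 .
\]
Both points satisfy $h^\top L'(h)=0$, so concavity gives $\|h\|^2/2\le h^\top L'(0)$, and both are $O_*(1)$. Now (\ref{tay1}) yields $\widehat h=K^{-1}y+O_*(\delta)$ and $\widetilde h=Ay+O_*(\delta)$. Multiplying the expansion of $L'$ by $M$ at each point, we obtain the score and Wald vectors
\begin{align*}
\sigma&=K^{-1}L'(\widetilde h)=ML'(\widetilde h)=My+\delta MN'(Ay)+O_*(\delta^2),\\
\omega&=MK(\widehat h-\widetilde h)=MK\widehat h=My+\delta MN'(K^{-1}y)+O_*(\delta^2).
\end{align*}
Their midpoint $\rho\in V$ equals $My+\delta Q+O_*(\delta^2)$. Since $\sigma\in V$,
\[
S_T=\langle\sigma,\widehat h-\widetilde h\rangle=\langle\sigma,\omega\rangle=\|\rho\|^2-\tfrac14\|\sigma-\omega\|^2 .
\]
Integrating $L''$ between the two points gives $\sigma=\{I+O_*(\delta)\}(\widehat h-\widetilde h)$. Inverting and projecting onto $V$, we get $\|\sigma-\omega\|=O_*(\delta)\|\sigma\|$, which is then also $O_*(\delta)\|\rho\|$. Thus $S_T=\{1+O_*(\delta^2)\}\|\rho\|^2$, and a multiple $R=\{1+O_*(\delta^2)\}\rho$ has $\|R\|^2=S_T$.
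\end{proof}

Let $G_{m,\lambda}=\sum_{j\ge0}\exp(-\lambda)\lambda^jG_{m+2j,0}/j!$ be the non-central chi-square distribution function, $G_{m,0}$ being the central one. A standard normal vector in $V$, shifted by $\mu$, has squared length with distribution function $G_{f,\|\mu\|^2/2}$. The second lemma expresses the correction to this law through a single polynomial.

\begin{lemma}
Define a polynomial on $V$ by
\begin{equation}\label{psi}
\psi(a)=\E_{e+a}\{\langle a,Q\rangle-N(e+a)+N(e)\}.
\end{equation}
Let $\psi(\nabla_\mu)$ be the operator obtained by replacing the orthonormal coordinates of $a$ with the corresponding partial derivatives in $\mu\in V$. Then, uniformly in $x$,
\begin{equation}\label{op}
\Pr(S_T\le x)=\{1+\delta\psi(\nabla_\mu)\}\,G_{f,\|\mu\|^2/2}(x)\Big|_{\mu=\eta}+O(n^{-1}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Change of measure.} By (\ref{tay}), the density of $\Pr$ with respect to $\Pr_0$ is
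\[
\exp L(e)=(\phi_e/\phi)(Z)\,\{1+\delta N(e)+O_*(\delta^2)\}.
\]
On $\Omega_n$ this is at most $n^{o(1)}$, so the errors $O(\delta^3)$ in (\ref{edge}) and in $\Pr_0(\Omega_n)$ remain $O(\delta^2)$ after weighting by it. Hence, uniformly in $F$,
\[
\Pr(\Omega_n,\ Z\in F)=\int_F[1+\delta\{P_1+N(e)\}]\,\phi_e+O(\delta^2).
\]
Taking $F=\mathbb R^k$ and using (\ref{bart}), we find $\Pr(\Omega_n)=1-O(\delta^2)$. By Lemma 1 we may therefore replace $S_T$ with $\|R\|^2$, and assume $x\ge0$.

\emph{Change of variable.} Put $Z^*=Z+\delta\Gamma Q(Z)$ and $u(z)=M\Gamma^\top z$, so that $R=u(Z^*)+O_*(\delta^2)$. On the ball $|z|\le r_n$, the function $\delta\Gamma Q$ and its derivative tend to zero uniformly. For large $n$, the map $Z\mapsto Z^*$ is thus one-to-one there, and its image contains the ball of radius $r_n/2$. Its inverse is $z-\delta\Gamma Q(z)+O_*(\delta^2)$, with Jacobian $1-\delta\operatorname{div}(\Gamma Q)+O_*(\delta^2)$. Substitution gives, uniformly in $F$,
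\begin{equation}\label{star}
\Pr(Z^*\in F)=\int_F(\phi_e+\delta\gamma)+O(\delta^2),\qquad
\gamma=\{P_1+N(e)\}\phi_e-\operatorname{div}(\phi_e\Gamma Q).
\end{equation}
On $\Omega_n$, the events $\|R\|^2\le x$ and $\|u(Z^*)\|^2\le x$ can differ only if $Z^*$ lies in
\[
\bigl\{z:\ \bigl|\,\|u(z)\|-\sqrt x\,\bigr|\le c\,\delta^2(1+|z|)^c\bigr\}.
\]
Since $u$ is linear and onto $V$, the part of this set in $j-1\le|z|<j$ has volume $O(\delta^2j^{c+k})$, uniformly in $x$. The integrand in (\ref{star}) is $O\{\exp(-j^2/4)\}$ there. Summing over $j$ shows that $R$ may be replaced with $u(Z^*)$ at a cost of $O(\delta^2)$.

\emph{Identification.} The image of the measure $\phi_e\,dz$ under $u$ has density $\varphi(\cdot-\eta)$, where $\varphi$ is the standard normal density on $V$. We find the image of $\gamma\,dz$ from its Laplace transform. For $a\in V$ we have $\langle a,u(z)\rangle=(\Gamma a)^\top z$, and integration by parts gives
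\[
\int\exp\langle a,u(z)\rangle\,\gamma(z)\,dz
=\exp\bigl(\langle a,\eta\rangle+\tfrac12\|a\|^2\bigr)\,\E_{e+a}\{P_1+N(e)+\langle a,Q\rangle\}.
\]
By (\ref{bart}) with $h=e+a$, the last expectation is $\psi(a)$. The right side is then the Laplace transform of $\psi(\nabla_\mu)\varphi(\cdot-\mu)|_{\mu=\eta}$. By uniqueness, this function is the density of the image of $\gamma\,dz$. Integration over the ball of radius $\sqrt x$ in $V$ gives (\ref{op}).
\end{proof}

\section{Main result}

It remains to evaluate (\ref{psi}). Fix $a\in V$ and put $m=e+a$. Under $\E_m$, the vectors $K^{-1}y$ and $Ay$ have means $m$ and $e-\eta$, and covariance matrices $K^{-1}$ and $A$. Since $a^\top N'(h)=a^\top Wh+\frac12T(a,h,h)$, the moments (\ref{mom}) give
\begin{align*}
\E_m\langle a,Q\rangle&=\tfrac12C(m,a,m+e-\eta)+\tfrac14T(a,m,m)+\tfrac14T(a,e-\eta,e-\eta)\\
&\quad+\tfrac14(T+2C)(K^{-1}+A,a),\\
\E_m\{N(m)-N(e)\}&=\tfrac12C(m,a,m+e)+\tfrac12T(a,e,e)+\tfrac12T(a,a,e)+\tfrac16T(a,a,a).
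\end{align*}
In the first formula, the first line comes from the means and the second from the covariances. Subtracting,
\begin{equation}\label{cubic}
\psi(a)=\beta(a)-\tfrac12C(a,a,\eta)+\tfrac1{12}T(a,a,a),
\end{equation}
where $\beta$ is the linear form
\[
\beta(a)=\tfrac14(T+2C)(K^{-1}+A,a)+\tfrac14T(\eta,\eta,a)-\tfrac12(T+C)(e,\eta,a).
\]

Let $D=\partial/\partial\lambda$. On functions of $\lambda=\|\mu\|^2/2$, the chain rule in orthonormal coordinates reads
\[
\partial_i=\mu_iD,\qquad \partial_i\partial_j=I_{ij}D+\mu_i\mu_jD^2,\qquad
\partial_i\partial_j\partial_l=(I_{ij}\mu_l+I_{il}\mu_j+I_{jl}\mu_i)D^2+\mu_i\mu_j\mu_lD^3,
\]
where $((I_{ij}))$ is the identity matrix. As $\sum v_jv_j^\top=M$, the operator $\psi(\nabla_\mu)$ at $\mu=\eta$ becomes $c_1D+c_2D^2+c_3D^3$, with
\begin{align*}
c_1&=\beta(\eta)-\tfrac12C(M,\eta)
=\tfrac14T(K^{-1}+A,\eta)+C(A,\eta)+\tfrac14T(\eta,\eta,\eta)-\tfrac12(T+C)(e,\eta,\eta),\\
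c_2&=\tfrac14T(M,\eta)-\tfrac12C(\eta,\eta,\eta),\qquad c_3=\tfrac1{12}T(\eta,\eta,\eta).
\end{align*}
The series defining $G$ shows that $DG_{\nu,\lambda}=G_{\nu+2,\lambda}-G_{\nu,\lambda}$. Hence $\sum_j c_jD^jG_{f,\lambda}=\sum_{k=0}^3a_kG_{f+2k,\lambda}$, where $a_1=c_1-2c_2+3c_3$, $a_2=c_2-3c_3$, $a_3=c_3$ and the four coefficients add up to zero. In terms of the vector $\epsilon^*=-\eta$ used by Lemonte and Ferrari,
\begin{equation}\label{as}
\begin{split}
a_1&=\tfrac14\bigl\{T(K^{-1},\epsilon^*)-(4C+3T)(A,\epsilon^*)
-2(T+2C)(\epsilon^*,\epsilon^*,\epsilon^*)-2(T+C)(e,\epsilon^*,\epsilon^*)\bigr\},\\
a_2&=-\tfrac14\bigl\{T(K^{-1}-A,\epsilon^*)-(T+2C)(\epsilon^*,\epsilon^*,\epsilon^*)\bigr\},\\
a_3&=-\tfrac1{12}T(\epsilon^*,\epsilon^*,\epsilon^*),\qquad a_0=-(a_1+a_2+a_3).
\end{split}
\end{equation}
These agree term by term with their coefficients. Substitution in (\ref{op}) completes the proof of their theorem.

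\begin{theorem}[Lemonte and Ferrari 2012]
Assume (A1)--(A3). Under $\mathcal H_{1n}:\theta_2=\theta_{20}+n^{-1/2}\epsilon$, the gradient statistic satisfies
\begin{equation}\label{main}
\Pr(S_T\le x)=G_{f,\lambda}(x)+\frac1{\sqrt n}\sum_{k=0}^3a_kG_{f+2k,\lambda}(x)+O(n^{-1})
\end{equation}
uniformly in $x$, with $f=p-q$, $\lambda=\epsilon^\top K_{22.1}\epsilon/2$ and the coefficients (\ref{as}). All cumulants are evaluated at $(\theta_1^\top,\theta_{20}^\top)^\top$.
\end{theorem}

In the absence of nuisance parameters, $A=0$ and $e=\eta=\epsilon$, and we recover the corresponding result for a simple hypothesis.

\begin{corollary}
If $q=0$, then (\ref{main}) holds with $f=p$, $\lambda=\epsilon^\top K\epsilon/2$, $a_0=2a_3=T(\epsilon,\epsilon,\epsilon)/6$,
\[
a_1=\tfrac12C(\epsilon,\epsilon,\epsilon)-\tfrac14T(K^{-1},\epsilon),\qquad
a_2=\tfrac14T(K^{-1},\epsilon)-\tfrac14(T+2C)(\epsilon,\epsilon,\epsilon).
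\]
\end{corollary}

\section{One-parameter exponential family}

In a one-parameter exponential family, every centred log-likelihood derivative is a multiple of the centred canonical statistic. Thus $X$ is a scalar, and (A3) holds whenever that statistic has a Lebesgue density. The first example below checks (\ref{cubic}) independently, and the second explains the need for (A3).
\begin{enumerate}
\item Exponential with mean $\theta$, and $\theta_0=1$. Here $K=1$, $\kappa_{111}=4$ and $\kappa_{1,11}=-2$, so (\ref{cubic}) gives $\psi(a)=\epsilon a^2+a^3/3$. On the other hand, $S_T$ is exactly the square of $\sqrt n(\bar x-1)$. Under $\mathcal H_{1n}$ this variable has cumulant generating function
\[
-a\sqrt n-n\log\{1-\delta a(1+\delta\epsilon)\}=a\epsilon+\tfrac12a^2+\delta(\epsilon a^2+a^3/3)+O(\delta^2),
\]
whose term of order $\delta$ is $\delta\psi(a)$, as the proof of Lemma 2 predicts.
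\item Bernoulli with mean $\theta$, $\theta_0=1/2$ and $\epsilon=0$. Conditions (A1) and (A2) hold, and $S_T=4n(\bar x-1/2)^2$. For even $n$, the probability $\Pr(S_T\le0)=\binom n{n/2}2^{-n}$ is of exact order $n^{-1/2}$, whereas (\ref{main}) would make it $O(n^{-1})$.
\end{enumerate}

\section{Discussion}

Two facts keep the calculation short. First, $S_T$ is an inner product of two nearly equal vectors, so their midpoint serves as a square root, and both vectors can be read from the likelihood equations. Second, exponential tilting by this root amounts, to first order, to moving the local parameter from $e$ to $e+a$. The normal covariances stay fixed, and (\ref{bart}) eliminates the Edgeworth polynomial. Nuisance parameters enter only through the projection $MK$, so no orthogonal parameterization is needed. Since all cumulants are taken at the null point from the start, nothing has to be re-expanded at the end.

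The proof of Lemma 2 does not depend on the particular polynomial $Q$. It therefore applies to any statistic that has a root of the form given in Lemma 1, and the local power of such a test is determined to order $n^{-1/2}$ by the single normal expectation (\ref{psi}).

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. \emph{Annals of Statistics} 6, 434--451.

Bhattacharya, R. N. and Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. New York: Wiley.

Chandra, T. K. and Ghosh, J. K. (1980). Valid asymptotic expansions for the likelihood ratio and other statistics under contiguous alternatives. \emph{Sankhy\=a A} 42, 170--184.

Chandra, T. K. and Joshi, S. N. (1983). Comparison of the likelihood ratio, Rao's and Wald's tests and a conjecture of C. R. Rao. \emph{Sankhy\=a A} 45, 226--246.

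Harris, P. and Peers, H. W. (1980). The local power of the efficient scores test statistic. \emph{Biometrika} 67, 525--529.

Hayakawa, T. (1975). The likelihood ratio criterion for a composite hypothesis under a local alternative. \emph{Biometrika} 62, 451--460.

Kakizawa, Y. (2013). Third-order local power properties of tests for a composite hypothesis. \emph{Journal of Multivariate Analysis} 114, 303--317.

Lemonte, A. J. and Ferrari, S. L. P. (2012). The local power of the gradient test. \emph{Annals of the Institute of Statistical Mathematics} 64, 373--381. arXiv:1004.5543.

Mukerjee, R. (1990). Comparison of tests in the multiparameter case I. Second-order power. \emph{Journal of Multivariate Analysis} 33, 17--30.

Peers, H. W. (1971). Likelihood ratio and associated test criteria. \emph{Biometrika} 58, 577--587.

Tamaki, K. (2006). \emph{Statistical Higher Order Asymptotic Theory and Its Applications to Analysis of Financial Time Series}. Doctoral thesis, Waseda University.

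Taniguchi, M. (1991). Third-order asymptotic properties of a class of test statistics under a local alternative. \emph{Journal of Multivariate Analysis} 37, 223--238.

Terrell, G. R. (2002). The gradient statistic. \emph{Computing Science and Statistics} 34, 206--215.

Vargas, T. M., Ferrari, S. L. P. and Lemonte, A. J. (2013). Gradient statistic: higher-order asymptotics and Bartlett-type correction. \emph{Electronic Journal of Statistics} 7, 43--61.

\endgroup
\end{document}
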